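\documentclass[envcountsame, oribibl]{llncs}

\usepackage{cite}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,mathtools,amssymb}
\usepackage{enumitem}

\title{An Exact Pivot for the Transition Rate Matrix of a Continuous-Time Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Exact Pivot for the Rate Matrix of a CTMC}
\institute{}

\newcommand{\states}{\mathcal{X}}
\newcommand{\chans}{\mathcal{E}}
\newcommand{\stopset}{\mathcal{S}}
\newcommand{\ratematset}{\mathfrak{Q}}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QML}{Q^{\mathrm{ML}}}

\begin{document}

\maketitle

\begin{abstract}
We study what can be guaranteed about the transition rate matrix of a continuous-time Markov chain after observing one path of finite duration. Krak, Erreygers and De Bock proposed a set of Gamma priors for this problem. We evaluate two extreme posterior distribution functions of each rate at its true value, interpolate between them according to the last exits of the path, and prove that the resulting variables are exactly independent and uniform. This holds for every chain, initial distribution and duration, and for a large class of stopping rules. It follows that, with one pseudo-count, the credible intervals for the rates are confidence intervals, and that no compact set of such priors with this property gives shorter ones. We also obtain an imprecise Markov chain that contains the true chain with prescribed probability, intervals for smooth functions of the rate matrix that are valid at every duration and asymptotically efficient, and an exact pivot for the Imprecise Dirichlet Model in discrete time.
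\end{abstract}

\section{Introduction}

A continuous-time Markov chain (CTMC) on a finite state space is a standard description of a system that changes state at random moments, be it a queue, a patient or a credit rating. In the time-homogeneous case, its law is fixed by an initial distribution and a \emph{transition rate matrix} $Q$~\cite{norris}. In practice $Q$ has to be learned, often from one path over a finite interval of time.

Krak, Erreygers and De Bock~\cite{keb} treated this problem with imprecise probabilities. They placed a set of Gamma priors on $Q$, motivated its hyperparameters by a limit of Imprecise Dirichlet Models (IDMs)~\cite{walley96}, and suggested using the outcome to specify an \emph{imprecise CTMC}~\cite{skulj,kbs}. This leaves open how many pseudo-counts one needs, and in what sense the conclusions can be trusted. A natural standard is \emph{calibration}~\cite{walley02}: credible intervals should also be confidence intervals. For a Poisson count with fixed exposure, or a binomial sample of fixed size, one pseudo-count yields the classical exact intervals~\cite{garwood,cp,walley96}. A Markov path is a different kind of experiment. The exposure of a rate is the time spent in a state, and this time depends on all the transitions, including those being counted.

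The classical theory shows that, for ergodic chains, this dependence can be ignored asymptotically~\cite{ag,billingsley,albert}. The explicit finite-sample bounds that we know of pay a price for it. They either involve mixing parameters of the unknown chain~\cite{wk}, or hold uniformly over the possible numbers of visits~\cite{hsu,sethi}, which inflates them by a factor that grows with the length of the path.

In this work, we show that no such price is needed. Our main result, Theorem~\ref{thm:pivot}, states that the usual Poisson $p$-values of the transition rates, suitably randomised, are \emph{exactly} independent and uniform. The chain may be reducible or arbitrarily slow to mix, and the path may be arbitrarily short. We thus have a closed-form pivot for the whole of $Q$. Theorem~\ref{thm:discrete} gives the same conclusion in discrete time.

We put this result to two uses. For domain analysis, we determine which compact sets of Gamma priors are calibrated for the transition rates. The choice made in~\cite{keb}, with one pseudo-count, turns out to be the most informative of them. For inference about future behaviour, we construct an imprecise CTMC that contains the true chain with prescribed probability. We also give intervals for quantities such as transient probabilities, expected hitting times and stationary expectations, which are valid at every duration and agree asymptotically with the maximum-likelihood intervals.

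The argument builds on known combinatorics. The departures from each state can be reordered freely as long as the last exits are kept~\cite{best}. This fact underlies Whittle's formula~\cite{whittle} and the joint density of counts, durations and last exits~\cite[Proposition~2.1]{hkst}, and we use it in a form close to~\cite[Corollary~4]{fl}. Randomised $p$-values are classical~\cite{stevens}, and so are exact intervals for a \emph{single} parameter after sequential sampling~\cite{jt}. What we believe to be new is the exact joint law, and its proof by means of an auxiliary process in which one uniform variable drives all transitions of a given kind. All proofs are in the appendix.

\section{A Brief Refresher on the Imprecise Gamma Model}\label{sec:refresher}

Let $\states$ be a set of $k\geq2$ states. We write $\ratematset$ for the set of all rate matrices, and identify $Q\in\ratematset$ with its $N\coloneqq k(k-1)$ off-diagonal elements $q_{xy}\geq0$. Consider a CTMC with right-continuous paths, rate matrix $Q$ and an arbitrary initial distribution. Let $n_{xy}(t)$ be its number of transitions from $x$ to $y$ during $[0,t]$, and $d_x(t)$ the time that it spends in $x$ during that interval. The path is observed up to a time $\tmax$, and we abbreviate $n_{xy}\coloneqq n_{xy}(\tmax)$ and $d_x\coloneqq d_x(\tmax)$. We allow $d_x=0$, and we allow $\tmax$ to be random in the following way.

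\begin{definition}[Increasing Rule]\label{def:rule}
Let $\stopset\subseteq\mathbb{N}_0^N\times\mathbb{R}_{\geq0}^{k}$ be a closed set that does not contain the origin and that is \emph{increasing}: raising a coordinate of a point of $\stopset$ gives a point of $\stopset$. If $\tmax=\inf\{t\geq0:(n(t),d(t))\in\stopset\}$, and this time is almost surely finite, we say that the path is observed under an \emph{increasing rule}.
\end{definition}

A fixed duration $t>0$ is the case $\stopset=\{\sum_xd_x\geq t\}$. Other examples, whenever they terminate, are to stop after a given number of transitions, at the $m$th transition into a set of states, or once every transition of interest has been seen $m$ times. Minima and maxima of such times are again of this form.

It is convenient to allow destinations to be pooled. A \emph{channel} is a pair $e=(x,B)$ with $\emptyset\neq B\subseteq\states\setminus\{x\}$, and $x$ is its \emph{origin}. We put
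\[
q_e\coloneqq\sum_{y\in B}q_{xy},\qquad n_e\coloneqq\sum_{y\in B}n_{xy},\qquad d_e\coloneqq d_x.
\]
Two channels are \emph{disjoint} if their origins differ or their sets $B$ are disjoint. The $N$ channels $(x,\{y\})$ are called \emph{elementary}.

For $a>0$, let $F_a$ be the distribution function of the Gamma distribution with shape $a$ and rate one, and let $F_0\coloneqq1$ on $[0,\infty)$. For $\lambda>0$, $F_a(\lambda)$ is strictly decreasing in $a$, and
\begin{equation}\label{eq:poisson}
F_n(\lambda)-F_{n+1}(\lambda)=\exp(-\lambda)\lambda^n/n!\qquad\text{for all }n\in\mathbb{N}_0.
\end{equation}
By Stirling's formula, this difference is at most $n^{-1/2}$ if $n\geq1$.

The priors in~\cite{keb} have a possibly improper density proportional to $\prod_{x\neq y}q_{xy}^{\alpha_{xy}-1}\exp(-\beta_xq_{xy})$, with $\alpha_{xy},\beta_x\geq0$. For $e=(x,B)$, write $\alpha_e\coloneqq\sum_{y\in B}\alpha_{xy}$ and $\beta_e\coloneqq\beta_x$. The posterior distribution function of $q_e$ is then $q\mapsto F_{n_e+\alpha_e}(q(d_e+\beta_e))$, and we take this formula as a definition when the posterior is improper. Given a set $C$ of hyperparameters, let $\underline F_e$ and $\overline F_e$ be its infimum and supremum over $C$. The \emph{credible interval} with tail probability $\eps$ is
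\[
I_e^\eps\coloneqq\bigl\{q\geq0:\overline F_e(q)\geq\eps\text{ and }\underline F_e(q)\leq1-\eps\bigr\}.
\]
The set $C_s$ proposed in~\cite{keb}, with $s\geq0$, consists of all hyperparameters with $\beta_x=0$ and $\sum_{y\neq x}\alpha_{xy}\leq s$ for every $x$. It gives $\underline F_e(q)=F_{n_e+s}(qd_e)$ and $\overline F_e(q)=F_{n_e}(qd_e)$.

\section{Exact Inference for a CTMC's Rate Matrix}

\subsection{An Exact Pivot}

Call a channel $(x,B)$ a \emph{last exit} if $d_x>0$ and the last observed sojourn of positive length in $x$ ends with an observed transition into $B$. Let $V_e$, one for each channel, be uniform on $(0,1)$, independent of each other and of the path. For any $Q\in\ratematset$, define
\begin{equation}\label{eq:pivot}
U_e(Q)\coloneqq
\begin{cases}
F_{n_e}(q_ed_e)&\text{if $e$ is a last exit,}\\
V_eF_{n_e}(q_ed_e)+(1-V_e)F_{n_e+1}(q_ed_e)&\text{otherwise.}
\end{cases}
\end{equation}
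In both cases, $U_e(Q)$ lies between the lower and upper posterior distribution functions of $C_1$:
\begin{equation}\label{eq:sandwich}
F_{n_e+1}(q_ed_e)\leq U_e(Q)\leq F_{n_e}(q_ed_e).
\end{equation}

\begin{theorem}\label{thm:pivot}
Consider a CTMC with any rate matrix $Q\in\ratematset$ and any initial distribution, observed under an increasing rule. For every family $\chans$ of pairwise disjoint channels, the variables $U_e(Q)$, $e\in\chans$, are independent and uniformly distributed on $(0,1)$.
\end{theorem}

The quantities from which these variables are computed are far from independent. With two states and a fixed duration, for example, $d_1$ determines $d_2$, and $n_{12}$ and $n_{21}$ differ by at most one. Some restriction on the stopping rule is also necessary. If $Q$ is irreducible and $q_e>0$, the law of the iterated logarithm shows that $F_{n_e(t)}(q_ed_e(t))$ drops below any given $\eps>0$ at some time, and one could stop there.

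The idea of the proof is as follows. Each possible combination of counts and last exits confines the vector of the $U_e(Q)$ to a region of the unit cube, on which it contributes a density of exactly one. These regions cannot overlap, because every generic point of the cube can be turned into a path that reveals which region the point belongs to. Their volumes add up to one, so they tile the cube.

For the elementary channels, let $Z(Q)$ be the vector with coordinates $\Phi^{-1}(U_e(Q))$, where $\Phi$ is the standard normal distribution function. At the true $Q$, this vector is standard normal in $\mathbb{R}^N$, and $\lVert Z(Q)\rVert^2$ has exactly the $\chi^2_N$ distribution. More generally, for every Borel set $A$, the set $\{Q:Z(Q)\in A\}$ is a confidence region whose coverage equals the Gaussian measure of $A$.

\subsection{Calibrated Sets of Priors}

Because of~\eqref{eq:sandwich}, Theorem~\ref{thm:pivot} has consequences that involve neither randomisation nor last exits. The first concerns the choice of hyperparameters.

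\begin{definition}[Calibration]\label{def:calibration}
A set $C$ is \emph{calibrated} for the channel $e$ if, for every rate matrix, every initial distribution, every fixed $\tmax>0$ and all $\eps\in(0,1)$,
\begin{equation}\label{eq:calibration}
P\bigl(\overline F_e(q_e)<\eps\bigr)\leq\eps\qquad\text{and}\qquad P\bigl(\underline F_e(q_e)>1-\eps\bigr)\leq\eps.
\end{equation}
\end{definition}

In other words, $I_e^\eps$ misses the true rate with probability at most $\eps$ on either side.

\begin{theorem}\label{thm:priors}
A non-empty compact set $C$ is calibrated for $e$ if and only if it contains
\begin{enumerate}[label=(\roman*)]
\item a prior with $\alpha_e=0$, and
\item a prior with $\alpha_e\geq1$ and $\beta_e=0$.
\end{enumerate}
In that case~\eqref{eq:calibration} holds under every increasing rule, and each interval $I_e^\eps$ of $C$ contains the corresponding interval of $C_1$. In particular, $C_s$ is calibrated if and only if $s\geq1$.
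\end{theorem}

So no single prior of this family is calibrated, and the improper priors with $\beta_x=0$ cannot be avoided. Calibration singles out the inferences of $C_1$ without any appeal to discrete time.

The rate of the channel $(x,B)$ equals $[Qh](x)$ for the indicator $h=\ind{B}$. One might hope that the posteriors are also calibrated for $[Qh](x)$ with general $h$, perhaps after enlarging $s$. This is false.

\begin{proposition}\label{prop:counter}
There are a three-state chain with rate matrix $Q^*$ and initial state $x$, a function $h:\states\to\mathbb{R}$, a fixed $\tmax$ and an $\eps\in(0,1)$ with the following property. For every $s\geq0$, the upper posterior probability $K$ of the event $[Qh](x)\leq[Q^*h](x)$ under $C_s$ satisfies $P(K<\eps)>\eps$.
\end{proposition}

For inferences that combine several rates, we therefore use the independence in Theorem~\ref{thm:pivot} in place of the joint posterior.

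\subsection{Inferences about Future Behaviour}

From now on we use $C_1$ and the elementary channels. For $\eps\in(0,1/2)$ and $d_x>0$, the credible interval for $q_{xy}$ has the endpoints
\[
\underline q_{xy}=\frac{F_{n_{xy}}^{-1}(\eps)}{d_x}\qquad\text{and}\qquad\overline q_{xy}=\frac{F_{n_{xy}+1}^{-1}(1-\eps)}{d_x},
\]
where $F_0^{-1}\coloneqq0$. These are Garwood's Poisson limits~\cite{garwood}. If $d_x=0$, the interval is $[0,\infty)$. Let $\mathcal{Q}^\eps$ be the set of rate matrices whose off-diagonal elements all lie in their intervals.

\begin{corollary}\label{cor:box}
Under the conditions of Theorem~\ref{thm:pivot}, $P(Q\in\mathcal{Q}^\eps)\geq(1-2\eps)^N$. If all rates are positive, this probability tends to $(1-2\eps)^N$ as a fixed duration $\tmax$ tends to infinity.
\end{corollary}

When all $d_x$ are positive, $\mathcal{Q}^\eps$ is compact and convex and has separately specified rows, so it defines an imprecise CTMC of the kind studied in~\cite{kbs}. Its lower transition rate operator is
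\[
[\underline Qh](x)=\sum_{y\neq x}\min\Bigl\{\underline q_{xy}\bigl(h(y)-h(x)\bigr),\ \overline q_{xy}\bigl(h(y)-h(x)\bigr)\Bigr\}.
\]
On the event in Corollary~\ref{cor:box}, the lower and upper expectations of this model enclose the true ones simultaneously, for all starting states and all functions of the future path.

If only one quantity $\theta(Q)$ matters, this simultaneous guarantee is wasteful, and we can cut $\mathcal{Q}^\eps$ down. Let $\theta:\ratematset\to\mathbb{R}$ be any function. Call $Q$ \emph{regular} if it is irreducible, with stationary distribution $\pi_Q$, if $\theta$ agrees near $Q$ with a twice continuously differentiable function on $\mathbb{R}^N$, and if the vector $g(Q)$ with coordinates
\[
g_{xy}(Q)\coloneqq\sqrt{\frac{q_{xy}}{\pi_Q(x)}}\;\frac{\partial\theta}{\partial q_{xy}}(Q)
\]
is non-zero. For regular $Q$, put $\sigma(Q)\coloneqq\lVert g(Q)\rVert$ and $u(Q)\coloneqq g(Q)/\sigma(Q)$. For all other $Q$, let $u(Q)$ be some fixed unit vector. The number $\sigma(Q)^2$ is the asymptotic variance of $\theta(\QML)$, where $q^{\mathrm{ML}}_{xy}=n_{xy}/d_x$ is the maximum-likelihood estimator~\cite{albert}.

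For a fixed duration $\tmax=t$ and $\eps\in(0,1)$, let $\eta\coloneqq\eps(2+t)^{-1/4}/(2N)$, and let $\Theta_t$ be the convex hull of
\[
\Bigl\{\theta(Q)\,:\,Q\in\mathcal{Q}^\eta,\ \lvert u(Q)\cdot Z(Q)\rvert\leq\Phi^{-1}(1-\eps/2+N\eta)\Bigr\}.
\]
Spending a small part of the error probability on a preliminary confidence set is a device of Berger and Boos~\cite{bb}.

\begin{theorem}\label{thm:efficient}
For every true rate matrix $Q^*\in\ratematset$, every initial distribution and every $t>0$, the interval $\Theta_t$ contains $\theta(Q^*)$ with probability at least $1-\eps$. If $Q^*$ is regular then, as $t\to\infty$, the endpoints of $\Theta_t$ are
\[
\theta(\QML)\pm\Phi^{-1}(1-\eps/2)\,\frac{\sigma(Q^*)}{\sqrt t}+o_P\bigl(t^{-1/2}\bigr).
\]
\end{theorem}

Validity for all chains and all durations therefore costs nothing to first order.

\section{Discrete-Time Pivots and Limit Relations}

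\subsection{A Discrete-Time Pivot}

Consider now a discrete-time Markov chain with transition matrix $T$, observed for $m$ steps. In this subsection the counts $n_{xy}$ include the case $x=y$. An increasing rule stops as soon as the matrix of counts enters a given increasing set that does not contain the origin, and we again require that it terminates almost surely. A fixed $m$ is a special case.

For each $x$, list the states as $y_1,\ldots,y_k$, in an order that may depend on $x$. We view a step from $x$ as a succession of binary trials. For $v=(x,i)$ with $1\leq i<k$, put
\[
p_v\coloneqq\frac{T(x,y_i)}{\sum_{j\geq i}T(x,y_j)},\qquad a_v\coloneqq n_{xy_i},\qquad b_v\coloneqq\sum_{j>i}n_{xy_j},
\]
where $0/0\coloneqq0$. The steps counted by $a_v$ are the \emph{successes} at $v$, and those counted by $b_v$ are the \emph{failures}.

For $a,b\in\mathbb{N}_0$ with $a+b\geq1$, let $G_{a,b}(p)$ be the probability of at least $a$ successes in $a+b-1$ independent trials with success probability $p$. For $a,b\geq1$, this is the distribution function of the Beta$(a,b)$ distribution. Define
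\begin{equation}\label{eq:discrete}
J_v\coloneqq
\begin{cases}
\bigl(G_{a_v,b_v}(p_v),\,G_{a_v,b_v+1}(p_v)\bigr)&\text{if the last trial at $v$ is a success,}\\
\bigl(G_{a_v+1,b_v}(p_v),\,G_{a_v,b_v}(p_v)\bigr)&\text{if the last trial at $v$ is a failure,}\\
(0,1)&\text{if }a_v+b_v=0.
\end{cases}
\end{equation}
Given the path, draw the variables $U_v(T)$ independently and uniformly from these intervals.

\begin{theorem}\label{thm:discrete}
Consider a discrete-time Markov chain with any transition matrix $T$ and any initial distribution, observed under an increasing rule. Then the $k(k-1)$ variables $U_v(T)$ are independent and uniformly distributed on $(0,1)$.
\end{theorem}

We always have $G_{a_v+1,b_v}(p_v)\leq U_v(T)\leq G_{a_v,b_v+1}(p_v)$. On $(0,1)$, these two functions are the lower and upper posterior distribution functions of $p_v$ under the IDM with $s=1$, and their quantiles are the Clopper--Pearson limits~\cite{cp}. Those limits are therefore valid for the $p_v$, although the numbers of trials are random, and their joint coverage is at least the product of their nominal levels. Listing $y$ first shows that they are valid for any single $T(x,y)$. They are used for this purpose in statistical model checking~\cite{mww}, and Theorem~\ref{thm:discrete} justifies that use when the samples come from one path of a Markov chain under an increasing rule.

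\subsection{The Limit of the Discrete-Time Pivot}

If a CTMC is inspected only at the times $0,\delta,\ldots,m\delta$, we obtain a discrete-time chain with $T=\exp(Q\delta)$. Theorem~\ref{thm:discrete} thus also provides exact confidence regions for $Q$ in the discretely observed setting of~\cite{bladt}.

The two pivots are related in the same way as the estimators in~\cite{keb}. Fix $\tmax$, let $\delta=\tmax/m$, and list $x$ last in its own row. Suppose that $d_x>0$, and let $v$ correspond to the destination $y\neq x$. Almost surely, for large $m$, $a_v$ equals the continuous-time count $n_{xy}$, and the last trial at $v$ is a success exactly when $(x,\{y\})$ is a last exit. Furthermore, $\delta b_v\to d_x$ and $p_v/\delta\to q_{xy}$. By the Poisson limit of the binomial distribution, $J_v$ therefore shrinks to the point $F_{n_{xy}}(q_{xy}d_x)$ for a last exit, and otherwise tends to the interval in~\eqref{eq:sandwich}. This explains the two cases in~\eqref{eq:pivot}.

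\section{Discussion}

We have shown that a single path of a finite Markov chain carries an exact pivot with one independent coordinate per parameter. It gives a frequentist reason for the hyperparameters $\beta_x=0$ of~\cite{keb}, and it fixes the remaining one at $s=1$.

The set-valued estimator of~\cite{keb} can also be read off from the pivot. For $d_e>0$, \eqref{eq:sandwich} says that $q_e$ lies between $F_{n_e}^{-1}(U_e)/d_e$ and $F_{n_e+1}^{-1}(U_e)/d_e$. Following Dempster's treatment of a Poisson count~\cite{dempster}, we may fix the data and average these endpoints over a uniform $U_e$. This gives $[n_e/d_e,(n_e+1)/d_e]$, which is the range of $q_e$ over that estimator for $s=1$.

The results have limits. The pivot is not independent of the counts and durations, which is why the weights in Theorem~\ref{thm:efficient} are evaluated at the candidate $Q$ and not at an estimate. Our proof also does not cover counts that are pooled over several paths, each with its own fixed duration. Finally, Proposition~\ref{prop:counter} raises the question of whether some modification of the joint posterior is calibrated for $[Qh](x)$ for every $h$. We leave this open.

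\newpage
\appendix

\section{Proofs of Main Results}

We start with the combinatorial fact mentioned in the introduction. It is essentially known~\cite{best,fl}, and we prove the version that we need. Give each state $x$ a finite or infinite list $\ell_x(1),\ell_x(2),\ldots$ of states. The \emph{$\ell$-walk} starts in a fixed state $x_0$ and, on its $j$th departure from $x$, moves to $\ell_x(j)$, which may be $x$ itself.

\begin{lemma}\label{lemma:rearrange}
Suppose that in its first $M$ steps the $\ell$-walk departs $m_x$ times from each state $x$, and that it is then in $z$. Let $\ell'$ be lists such that, for every $x$, the first $m_x$ entries of $\ell'_x$ are a permutation of those of $\ell_x$, and such that $\ell'_x(m_x)=\ell_x(m_x)$ whenever $x\neq z$ and $m_x>0$. Then the $\ell'$-walk also makes $M$ steps, departs $m_x$ times from each $x$ in doing so, and is then in $z$.
\end{lemma}
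\begin{proof}
Run the $\ell'$-walk until it is first in a state $z'$ from which it has already departed $m_{z'}$ times. This takes at most $M$ steps. Let $m'_x\leq m_x$ be its number of departures from $x$ so far, and $r'_x$ its number of arrivals at $x$. Let $r_x$ be the number of arrivals at $x$ in the first $M$ steps of the $\ell$-walk. Then $r'_x\leq r_x$ by the permutation assumption, and
\[
r_x+\ind{x_0}(x)=m_x+\ind{z}(x),\qquad r'_x+\ind{x_0}(x)=m'_x+\ind{z'}(x).
\]
For $x=z'$ this gives $m_{z'}+1\leq m_{z'}+\ind{z}(z')$, so $z'=z$. It follows that $r_x-r'_x=m_x-m'_x$ for all $x$.

Let $H\coloneqq\{x:m'_x<m_x\}$, and note that $z\notin H$. If $x\in H$, the $\ell'$-walk has not used the entry $y\coloneqq\ell'_x(m_x)=\ell_x(m_x)$. Hence $r'_y<r_y$, and so $y\in H$. Suppose that $H$ is non-empty, and consider the last of the first $M$ steps of the $\ell$-walk that departs from $H$. It uses an entry $\ell_x(m_x)$ with $x\in H$, so it arrives in $H$. Since $z\notin H$, the walk must depart from $H$ once more, a contradiction. So $H$ is empty.\qed
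\end{proof}

We next set up the proof of Theorem~\ref{thm:pivot}. By adding channels if necessary, we may assume that every pair of distinct states belongs to exactly one channel of $\chans$. A channel with $q_e=0$ is almost surely never used, and then $U_e(Q)=V_e$. Such channels can be discarded, so we assume that $q_e>0$ for all $e\in\chans$.

Give each channel $e=(x,B)$ a sequence of \emph{marks} $y_{e,1},y_{e,2},\ldots$ in $B$ and a \emph{clock}, that is, a sequence $0=\tau_{e,0}<\tau_{e,1}<\cdots$ that tends to infinity. We call the pairs $(e,j)$ with $j\geq1$ the \emph{rings} at $x$, and order them by the values $\tau_{e,j}$. The clocks are \emph{generic} if no two rings at the same state have the same value. Generic clocks, marks and an initial state $x_0$ determine a path: while in $x$, it jumps to $y_{e,j}$ when $d_x(t)$ reaches the value of a ring $(e,j)$ at $x$. This path has finitely many jumps in bounded time.

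Suppose that the clocks are the arrival times of Poisson processes with rates $q_e$, that $y_{e,j}=y$ with probability $q_{xy}/q_e$, and that all clocks, marks and $x_0$ are independent. Merging the clocks at each state then gives the usual construction of the CTMC from its holding times and jump chain~\cite{norris}. We use this construction, and we condition on $x_0$ and the marks, which remain fixed until the end of the proof of Theorem~\ref{thm:pivot}.

Since $\stopset$ is closed and does not contain the origin, $\tmax>0$, and $(n,d)\in\stopset$ whenever $\tmax$ is finite. The \emph{type} of such a stopped path is $\rho=(z,(n_e)_{e\in\chans},L)$, where $z$ is the state just before $\tmax$ and $L\subseteq\chans$ is the set of last exits. Call a type \emph{attainable} if some generic clocks produce it. There are countably many of these.

For an attainable $\rho$, let $\states_\rho$ consist of $z$ and the origins of the channels in $L$. These are the states with positive duration. Each state in $\states_\rho\setminus\{z\}$ is the origin of exactly one channel in $L$, and $z$ is the origin of one precisely when the path jumps at $\tmax$. As the marks are fixed, $\rho$ determines the count matrices $n^\rho$ at $\tmax$ and $n^{\rho-}$ just before $\tmax$. Let $D_\rho$ be the set of all $d\in\mathbb{R}_{\geq0}^k$ with support $\states_\rho$ such that
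\[
(n^\rho,d)\in\stopset\qquad\text{and}\qquad(n^{\rho-},d-r\ind{z})\notin\stopset\ \text{ for all }r\in(0,d_z].
\]
The next lemma shows that the outcome of the experiment can be certified by at most two values of each clock.

\begin{lemma}\label{lemma:local}
Let $\rho=(z,(n_e),L)$ be attainable. Generic clocks $\tau$ produce a stopped path with type $\rho$ and durations $d$ if and only if $d\in D_\rho$ and, for every channel $e$ with origin in $\states_\rho$,
\begin{equation}\label{eq:local}
\tau_{e,n_e}=d_e\ \text{ if }e\in L,\qquad\tau_{e,n_e}<d_e<\tau_{e,n_e+1}\ \text{ if }e\notin L.
\end{equation}
\end{lemma}
\begin{proof}
The necessity of~\eqref{eq:local} is immediate from the construction. For small $r>0$, the counts and durations at time $\tmax-r$ are $(n^{\rho-},d-r\ind{z})$, so this point is not in $\stopset$. As $\stopset$ is increasing, the same holds for larger $r$. Hence $d\in D_\rho$.

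For sufficiency, choose generic clocks $\tau^\circ$ that produce the type $\rho$. Let $m_x$ be the number of departures of their path from $x$ strictly before it is stopped, and let $M\coloneqq\sum_xm_x$. After these $M$ jumps, that path is in $z$. Let $\ell_x$ and $\ell'_x$ list the marks of the rings at $x$, in the order given by $\tau^\circ$ and $\tau$ respectively.

Both systems of clocks satisfy~\eqref{eq:local}, each with its own durations. So in both, the first $m_x$ rings at $x$ are the pairs $(e,j)$ with origin $x$ and $j\leq n_e$, except that for $x=z$ we omit the ring $(e,n_e)$ with $e\in L$, if there is one. For $x\in\states_\rho\setminus\{z\}$, the last of these rings is, again in both systems, the pair $(e,n_e)$ with $e\in L$. Lemma~\ref{lemma:rearrange} therefore applies: after $M$ jumps, the path of $\tau$ is in $z$ and has used exactly these rings.

At that moment it has spent time $d_x$ in each $x\neq z$, and less than $d_z$ in $z$. No unused ring at $z$ has a value below $d_z$. The path thus stays in $z$ until time $t\coloneqq\sum_xd_x$. It jumps at that time precisely when $z$ is the origin of a channel in $L$, and then does so through that channel. Its counts and durations are therefore $(n^\rho,d)\in\stopset$ at time $t$, and $(n^{\rho-},d-r\ind{z})\notin\stopset$ at time $t-r$ for all small $r>0$. Counts and durations never decrease and $\stopset$ is increasing, so they are not in $\stopset$ at any time before $t$. Hence $\tmax=t$, and the type is $\rho$.\qed
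\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:pivot}.}
Write $U\coloneqq(U_e(Q))_{e\in\chans}$. For an attainable type $\rho=(z,(n_e),L)$, let $R_\rho$ be the set of all $w\in(0,1)^\chans$ for which there is some $d\in D_\rho$ with
\begin{equation}\label{eq:region}
\begin{aligned}
w_e&=F_{n_e}(q_ed_e)&&\text{for }e\in L,\\
F_{n_e+1}(q_ed_e)<w_e&<F_{n_e}(q_ed_e)&&\text{for }e\notin L.
\end{aligned}
\end{equation}
If the origin of $e$ is not in $\states_\rho$, then $n_e=d_e=0$ and the condition is just $0<w_e<1$.

The vector $d$ is determined by $w_L\coloneqq(w_e)_{e\in L}$. Indeed, $n_e\geq1$ for $e\in L$, so the first line of~\eqref{eq:region} determines $d$ at the origins of $L$. If $z$ is not one of them, then $n^{\rho-}=n^\rho$, and $d_z$ must be the least value for which $(n^\rho,d)\in\stopset$. Write $A_\rho$ for the set of $w_L$ for which the first line has a solution in $D_\rho$, and $d(w_L)$ for that solution. Both are Borel measurable: the least value just mentioned is lower semicontinuous in the other coordinates, and rational $r$ suffice in the definition of $D_\rho$.

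We first compute the law of $U$ on the event that the type is $\rho$. Under the Poisson clocks, the variables $W_e\coloneqq F_{n_e}(q_e\tau_{e,n_e})$, $e\in L$, are independent and uniform, since here the $n_e$ are the fixed integers in $\rho$. They are also independent of the clocks outside $L$. By Lemma~\ref{lemma:local}, the type is $\rho$ if and only if $W_L\in A_\rho$ and these other clocks satisfy~\eqref{eq:local} with $d=d(W_L)$. Given $W_L=w_L\in A_\rho$, it follows from~\eqref{eq:poisson} that this has probability
\[
\prod_{e\notin L}\bigl(F_{n_e}(q_ed_e)-F_{n_e+1}(q_ed_e)\bigr).
\]
This is the volume of the box in the second line of~\eqref{eq:region}. When the event occurs, $U_L=w_L$ and, by~\eqref{eq:pivot}, the other coordinates of $U$ are uniform on that box. Fubini's theorem now gives, for every Borel set $A$,
\[
P(\text{the type is }\rho\text{ and }U\in A)=\operatorname{vol}(A\cap R_\rho).
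\]
Since $\tmax$ is almost surely finite, $U$ has the probability density $\sum_\rho\ind{R_\rho}$ on $(0,1)^\chans$.

It remains to show that the sets $R_\rho$ do not overlap. For $w\in(0,1)^\chans$, define the clocks
\[
\tau^w_{e,j}\coloneqq F_j^{-1}(w_e)/q_e\qquad\text{for }j\geq1.
\]
These sequences are strictly increasing because $F_{j+1}<F_j$ on $(0,\infty)$, and they tend to infinity because $F_j(\lambda)\to0$ for every $\lambda$. They are generic for almost every $w$, since each of the countably many possible ties makes one coordinate of $w$ a function of another. For these clocks, \eqref{eq:region} is the same condition as~\eqref{eq:local}. So if $\tau^w$ is generic and $w\in R_\rho$, Lemma~\ref{lemma:local} shows that the path of $\tau^w$ has type $\rho$. A path has only one type, and hence $\sum_\rho\ind{R_\rho}\leq1$ almost everywhere.

A probability density on the unit cube that is at most one equals one almost everywhere. So $U$ is uniform conditionally on $x_0$ and the marks, and therefore also unconditionally.\qed

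\medskip
\noindent\emph{Proof of Theorem~\ref{thm:priors}.}
If (i) and (ii) hold then, for all $q\geq0$,
\[
\overline F_e(q)\geq F_{n_e}(qd_e)\qquad\text{and}\qquad\underline F_e(q)\leq F_{n_e+1}(qd_e).
\]
So the intervals of $C$ contain those of $C_1$, and~\eqref{eq:sandwich} gives $\underline F_e(q_e)\leq U_e(Q)\leq\overline F_e(q_e)$. Theorem~\ref{thm:pivot} then yields~\eqref{eq:calibration} under every increasing rule.

Conversely, let $C$ be calibrated for $e=(x,B)$. Put $a\coloneqq\min_C\alpha_e$ and $b\coloneqq\max_C\beta_e$. For every path, $\overline F_e(q_e)\leq F_a(q_e(\tmax+b))$. If $a>0$, this is less than $1/2$ for all sufficiently small $q_e$, which contradicts~\eqref{eq:calibration}. This proves (i).

For (ii), take $\tmax=t$, start in $x$, and let the only non-zero rate be $q_{xy}=1/t$ for some $y\in B$. With probability $\exp(-1)$ there is no transition, and then $\underline F_e(q_e)=\min_CF_{\alpha_e}(1+\beta_e/t)$. If this number exceeded $1-\exp(-1)=F_1(1)$, then~\eqref{eq:calibration} would fail for $\eps$ slightly below $\exp(-1)$. So for every $t>0$, $C$ contains a prior with
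\[
F_{\alpha_e}(1)\leq F_{\alpha_e}(1+\beta_e/t)\leq F_1(1).
\]
These priors have $\alpha_e\geq1$. Because $\alpha_e$ is bounded on $C$ and $F_1(1)<1$, the ratios $\beta_e/t$ are bounded as well. Any accumulation point of these priors as $t\to0$ therefore satisfies (ii), and it belongs to $C$.\qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:counter}.}
Let $\states=\{0,1,2\}$ and $x=0$. For $\gamma>0$, take $h=(0,\gamma,1)$, $q^*_{01}=\gamma^{-2}$ and $q^*_{02}=q^*_{10}=1$, with all other rates zero. Then $[Qh](0)=\gamma q_{01}+q_{02}$ increases with both rates. The upper probability $K$ is thus attained at $\alpha_{01}=\alpha_{02}=0$, and does not depend on $s$. Once the chain has been absorbed in state $2$, $K$ no longer changes; call its final value $K_\infty$.

After absorption, $n_{02}=1$, the duration $D\coloneqq d_0$ is standard exponential and, given $D$, the count $n_{01}$ is Poisson with mean $D\gamma^{-2}$. Under the posterior, $q_{02}=D'/D$ and $q_{01}=Y/D$, where $D'$ is an independent standard exponential variable and $Y$ is a sum of $n_{01}$ further such variables. Hence
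\[
\mathbb{E}[K_\infty]=P\bigl(\gamma(Y-D\gamma^{-2})\leq D-D'\bigr).
\]
Given $D$, the compound Poisson variable $\gamma(Y-D\gamma^{-2})$ converges in distribution, as $\gamma\to0$, to a centred normal variable with variance $2D$. Using the symmetry between $D$ and $D'$, we find that
\[
\lim_{\gamma\to0}\mathbb{E}[K_\infty]=\mathbb{E}\biggl[\ind{\{D>D'\}}\biggl(\Phi\Bigl(\frac{D-D'}{\sqrt{2D}}\Bigr)+1-\Phi\Bigl(\frac{D-D'}{\sqrt{2D'}}\Bigr)\biggr)\biggr]<\frac12.
\]
Fix $\gamma$ such that $\mathbb{E}[K_\infty]<1/2$. Absorption is almost sure, so $\mathbb{E}[K]<1/2$ for some fixed $\tmax$. Since $\mathbb{E}[K]=\int_0^1P(K\geq\eps)\,\mathrm{d}\eps$, there is an $\eps$ with $P(K<\eps)>\eps$.\qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:box}.}
By~\eqref{eq:sandwich}, $U_e(Q)\in[\eps,1-\eps]$ implies $q_e\in I_e^\eps$. The lower bound thus follows from Theorem~\ref{thm:pivot}. Conversely, if $n_e\geq1$ and $q_e\in I_e^\eps$, then $U_e(Q)$ is within $n_e^{-1/2}$ of $[\eps,1-\eps]$, by the bound after~\eqref{eq:poisson}. If all rates are positive, every $n_e$ tends to infinity almost surely, and the limit follows from Theorem~\ref{thm:pivot} as well.\qed

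\medskip
\noindent\emph{Proof of Theorem~\ref{thm:efficient}.}
The unit vector $u^*\coloneqq u(Q^*)$ is not random, so $u^*\cdot Z(Q^*)$ is standard normal by Theorem~\ref{thm:pivot}. It violates the bound in the definition of $\Theta_t$ with probability $\eps-2N\eta$. By Corollary~\ref{cor:box}, $P(Q^*\notin\mathcal{Q}^\eta)\leq2N\eta$. This proves the first claim.

Now let $Q^*$ be regular, and write $\pi\coloneqq\pi_{Q^*}$ and $\sigma\coloneqq\sigma(Q^*)$. By the central limit theorem for finite irreducible chains,
\[
d_x/t=\pi(x)+O_P(t^{-1/2})\qquad\text{and}\qquad n_{xy}/t=\pi(x)q^*_{xy}+O_P(t^{-1/2}).
\]
All estimates below hold uniformly over $Q\in\mathcal{Q}^\eta$.

First consider an elementary channel $e$, with origin $x$, for which $q^*_e>0$. Put $w_e(Q)\coloneqq(q_ed_e-n_e)/\sqrt{n_e}$. The Berry--Esseen theorem for sums of exponential variables and the bound after~\eqref{eq:poisson} show that $F_{n_e}(q_ed_e)$, $F_{n_e+1}(q_ed_e)$ and $U_e(Q)$ all differ from $\Phi(w_e(Q))$ by $O_P(t^{-1/2})$. Since $\eta$ is of order $t^{-1/4}$, both $U_e(Q)$ and $\Phi(w_e(Q))$ lie in $[\eta/2,1-\eta/2]$ with probability tending to one. On that interval, $\Phi^{-1}$ is $O(\sqrt{\log t})$ and has Lipschitz constant $O(1/\eta)$. Hence
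\[
w_e(Q)=O_P\bigl(\sqrt{\log t}\bigr),\qquad Z_e(Q)=w_e(Q)+O_P(t^{-1/4}),
\]
and
\[
q_e-q_e^{\mathrm{ML}}=\frac{\sqrt{n_e}}{d_e}\,w_e(Q)=\sqrt{\frac{q_e^*}{t\pi(x)}}\;w_e(Q)+O_P\Bigl(\frac{\log t}{t}\Bigr).
\]
If instead $q_e^*=0$, put $w_e(Q)\coloneqq0$. Then $u^*_e=0$, $n_e=0$ and $0\leq q_e\leq\log(1/\eta)/d_e$, so again $q_e-q_e^{\mathrm{ML}}=O_P(t^{-1}\log t)$. Moreover $V_e\leq U_e(Q)\leq1-(1-V_e)\eta$, so $Z_e(Q)=O_P(\sqrt{\log t})$.

It follows that both $Q$ and $\QML$ are within $O_P(\sqrt{t^{-1}\log t})$ of $Q^*$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\sqrt t\,\bigl(\theta(Q)-\theta(\QML)\bigr)/\sigma=u^*\cdot w(Q)+o_P(1).
\end{equation}
All rate matrices near $Q^*$ are regular, and there $u_e(Q)$ is $\sqrt{q_e}$ times a Lipschitz function of $Q$. So $u$ is H\"older continuous with exponent $1/2$ near $Q^*$, whence $\lVert u(Q)-u^*\rVert\,\lVert Z(Q)\rVert=o_P(1)$. Therefore
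\begin{equation}\label{eq:slab}
u(Q)\cdot Z(Q)=u^*\cdot w(Q)+o_P(1).
\end{equation}

Let $\zeta\coloneqq\Phi^{-1}(1-\eps/2)$. Since $\eta\to0$, \eqref{eq:taylor} and~\eqref{eq:slab} show that every point of $\Theta_t$ is within $(\zeta+o_P(1))\sigma/\sqrt t$ of $\theta(\QML)$. Conversely, fix $r\in(-\zeta,\zeta)$, and let $Q_r$ have the off-diagonal elements $(n_e+ru_e^*\sqrt{n_e})/d_e$. Then $w(Q_r)=ru^*$. Because $\eta\to0$, the Berry--Esseen estimate shows that $Q_r\in\mathcal{Q}^\eta$ with probability tending to one. By~\eqref{eq:slab}, so does $\theta(Q_r)\in\Theta_t$, and by~\eqref{eq:taylor}, $\theta(Q_r)=\theta(\QML)+(r+o_P(1))\sigma/\sqrt t$. As $r$ was arbitrary, the second claim follows.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:discrete}.}
Condition on the initial state, and give each $v$ an infinite sequence of successes and failures. To depart from $x$, read the next unused outcome at $(x,1)$, then at $(x,2)$, and so on, until the first success. Move to $y_i$ if this occurs at $(x,i)$, and to $y_k$ if there is none. This defines a list of successors for each state. If all outcomes are independent, with success probability $p_v$ at $v$, the resulting walk is the given Markov chain.

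Let the type $\rho$ of a stopped walk consist of all the $a_v$ and $b_v$, together with the last outcome read at each $v$ with $a_v+b_v>0$. Suppose that some outcome sequences produce $\rho$, after $m$ steps, and call their walk the reference walk. We claim that arbitrary sequences produce $\rho$ if and only if, at every $v$,
\begin{equation}\label{eq:discretelocal}
\begin{gathered}
\text{the first $a_v+b_v$ outcomes contain exactly $a_v$ successes,}\\
\text{and the last of them is as in $\rho$.}
\end{gathered}
\end{equation}
Necessity is clear. For sufficiency, note that $a_{(x,i+1)}+b_{(x,i+1)}=b_{(x,i)}$. Induction on $i$ then shows that the first $n_x\coloneqq\sum_yn_{xy}$ entries of the list at $x$ use exactly the outcomes mentioned in~\eqref{eq:discretelocal}. These entries are therefore a permutation of those of the reference walk. The last of them reads the last of these outcomes at every $v$ that it consults, so it is the same for both walks. Lemma~\ref{lemma:rearrange}, applied with $M=m-1$, now shows that both walks have the same position and the same counts after $m-1$ steps. Their $m$th steps agree as well. Because the rule is increasing, the new walk also stops after exactly $m$ steps, and its type is $\rho$. This proves the claim.

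Fix $v$, and let $S_j$ be the number of successes among its first $j$ outcomes. Write $H_j(a)$ for the probability that a binomial variable with parameters $j$ and $p_v$ is at least $a$. If $j=a_v+b_v\geq1$, condition~\eqref{eq:discretelocal} describes the event
\begin{equation}\label{eq:events}
\{S_j\geq a_v\}\setminus\{S_{j-1}\geq a_v\}\qquad\text{or}\qquad\{S_{j-1}\geq a_v\}\setminus\{S_j\geq a_v+1\},
\end{equation}
according to whether the last outcome is a success or a failure. In both cases the second set is contained in the first. For independent outcomes, the probability of this event is therefore $H_j(a_v)-H_{j-1}(a_v)$ or $H_{j-1}(a_v)-H_j(a_v+1)$, which is the length of $J_v$. So the probability of $\rho$ is the volume of the box $R_\rho\coloneqq\prod_vJ_v$, and the vector of the $U_v(T)$ has the density $\sum_\rho\ind{R_\rho}$.

Finally, for $w$ in the open unit cube, define outcomes at $v$ by
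\[
S_j\coloneqq\max\{a\in\mathbb{N}_0:w_v<H_j(a)\}.
\]
Then $S_0=0$, and the increments are zero or one because $H_{j-1}(a)\leq H_j(a)\leq H_{j-1}(a-1)$. Since $S_j\geq a$ if and only if $w_v<H_j(a)$, it follows from~\eqref{eq:events} that these outcomes satisfy~\eqref{eq:discretelocal} whenever $w\in R_\rho$. They then produce the type $\rho$, so the boxes $R_\rho$ are pairwise disjoint. The density is thus at most one, and hence equal to one almost everywhere.\qed

\end{document}
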